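# FLAT CONES, VARIATIONAL SETS AND POLYHEDRAL RENORMING IN SUBSPACES OF SPACES WITH AN UNCONDITIONAL BASIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cones for which the higher-order necessary conditions of Khanh and Tuan, expressed by variational sets, hold for all problems. They are the cones whose curvature vanishes to a matching order. We then ask whether a given space has such a cone that is normal and has nonempty interior. For a Banach space embedded in one with an unconditional basis, we prove that this happens at order two if and only if it happens at all orders, and if and only if the space has an equivalent polyhedral norm. In particular, there is a $c_0$-saturated space with separable dual in which the second-order condition of type 1 fails for every normal constraint cone with nonempty interior.

**Key words.** variational sets, higher-order optimality conditions, weak efficiency, envelope-like effect, normal cones, polyhedral Banach spaces, unconditional bases

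**AMS subject classifications.** 49J52, 90C29, 90C46, 46B03, 46B20

## 1. Introduction

A necessary optimality condition usually says that a set approximating the data misses a set approximating the negative cones. Khanh and Tuan [12] made the first set very large by introducing variational sets. For the second set they kept a conical approximation at every order. Their Theorems 3.3 and 3.4 (we follow the numbering of the preprint) are stated for all closed convex cones with nonempty interiors.

The proof in [12] treats boundary points of certain generated cones as elements of these cones, which need not be closed. The discrepancy is the envelope-like effect of Kawasaki [11]; see also [1, 3] and, for infinite-dimensional phenomena, [2]. Example 2.1 shows that it makes the second-order statement false for the Lorentz cone. Proposition 2.3 shows that the conditions hold exactly for *flat* cones, whose tangent rays have high-order contact with the cone.

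A flat cone need not be polyhedral, even in $\mathbb R^3$. One may therefore hope to keep the conditions in an infinite-dimensional space by choosing the cone well. Our main result gives the exact limit of this approach for subspaces of spaces with an unconditional basis. *Such a Banach space has a normal cone with nonempty interior that is flat of order two if and only if it is isomorphically polyhedral.*

The closest earlier results belong to renorming theory. Polyhedral spaces were introduced by Klee [13]. Fonf [8] proved that the infinite-dimensional ones contain $c_0$ and that the separable ones have separable duals. Leung [14] showed that $c_0$-saturation and a separable dual together do not yield a polyhedral norm. Hájek [10] characterized separable isomorphically polyhedral spaces by norms that depend locally on finitely many coordinates. Deville, Godefroy and Zizler [6] derived uniformly smooth norms from pointwise smoothness under the Radon–Nikodým property.

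Our assumption is only a one-sided estimate $o(t^2)$ along each ray. It allows corners and has no uniformity in the point or the direction. To our knowledge, polyhedrality has not been derived from such an assumption before. From Deville, Fonf and Hájek [5] we take the idea of splitting a functional into a finite part and a small tail.

Section 2 relates the optimality conditions to flatness. Section 3 contains the renorming theorem and the characterization. Consequences, examples and the case left open are collected in Section 4. We first fix the terminology.

Let $X,Y,Z$ be real normed spaces. By a *cone* $K$, $C$ or $D$ we always mean a closed convex cone with nonempty interior, different from the whole space. It is *normal* if $(K-e)\cap(e-K)$ is bounded for $e\in\operatorname{int}K$. We put $K(u)=\operatorname{cone}(K+u)$ and write $B$ for the closed unit ball. A Banach space is *isomorphically polyhedral* if, for some equivalent norm, the unit ball of every finite-dimensional subspace is a polytope. It is *$c_0$-saturated* if all its closed infinite-dimensional subspaces contain a copy of $c_0$.

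For cones $C\subseteq Y$, $D\subseteq Z$, a set $S\subseteq X$ and mappings $F:S\to2^Y$, $G:S\to2^Z$, consider

$$\text{(P)}\qquad \min F(x),\quad x\in S,\quad G(x)\cap-D\ne\emptyset .$$

Let $x_0$ be feasible and $y_0\in F(x_0)$. The pair $(x_0,y_0)$ is *local weakly efficient* if $(F(x)-y_0)\cap-\operatorname{int}C=\emptyset$ for all feasible $x$ near $x_0$.

Fix $z_0\in G(x_0)\cap-D$, and write $w_0=(y_0,z_0)$ and $w_i=(u_i,v_i)$. Given $w_1,\dots,w_{m-1}$, the variational set $V^m$ consists of all $w$ such that

$$p_n=w_0+t_nw_1+\dots+t_n^{m-1}w_{m-1}+t_n^mw+o(t_n^m)$$

for some $x_n\to x_0$ in $S$, $t_n\to0^+$ and $p_n\in(F,G)(x_n)+C\times D$. For the set $W^m$ one requires instead, with some $r_n>0$,

$$r_n(p_n-w_0)=w_1+t_nw_2+\dots+t_n^{m-1}w+o(t_n^{m-1}).$$

For $m\ge2$ the conditions of [12] are as follows.

**(V$_m$)** If $w_1\in V^1\cap-\operatorname{bd}(C\times D(z_0))$ and $w_i\in V^i\cap-\operatorname{bd}(C(u_1)\times D(z_0))$ for $1<i<m$, then $V^m\cap-\operatorname{int}(C(u_1)\times D(z_0))=\emptyset$.

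**(W$_m$)** If $w_1\in W^1\cap-\operatorname{bd}(C\times D)$ and $w_i\in W^i\cap-\operatorname{bd}(C(u_1)\times D(v_1))$ for $1<i<m$, then $W^m\cap-\operatorname{int}(C(u_1)\times D(v_1))=\emptyset$.

A condition is *valid for* $(C,D)$ if it holds at every local weakly efficient pair of every problem (P) with these cones, for every $z_0$ as above.

## 2. Flat cones

For a cone $K$ and $e=e_K\in\operatorname{int}K$ we use the scalarization $\varphi(y)=\min\{s\mid se-y\in K\}$ of [9]. It is sublinear and Lipschitz, and

$$\varphi(y+se)=\varphi(y)+s,\qquad -K=\{\varphi\le0\},\qquad-\operatorname{int}K=\{\varphi<0\}.$$

If $\varphi(a)=0$, then $-\operatorname{cl}K(a)=\{\varphi'(a;\cdot)\le0\}$ and $-\operatorname{int}K(a)=\{\varphi'(a;\cdot)<0\}$.

**DEFINITION 2.1.** *A continuous convex function $f$ is flat of order $k$ if, for all $x$ and $v$,*

$$f(x+tv)=f(x)+tf'(x;v)+o(t^k)\qquad(t\to0^+).$$

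*A cone is flat of order $k$ if its function $\varphi$ is.*

*Remark 2.1.* Adding multiples of $e$ to $x$ and $v$ does not change the remainder for $\varphi$, so it suffices to test pairs with $\varphi(x)=\varphi'(x;v)=0$. Moreover, $\max\{\varphi,0\}$ is comparable to the distance from $-K$. Hence flatness means that $\operatorname{dist}(a+tv,K)=o(t^k)$ for all $a\in K$ and all $v$ tangent to $K$ at $a$. In particular it does not depend on $e$. Every cone is flat of order one.

**LEMMA 2.2.** *Let $K$ be flat of order $k$, $a\in-K$, $b_1,\dots,b_{k-1}\in-\operatorname{cl}K(a)$ and $b_k\in-\operatorname{int}K(a)$. If $p_n=a+\sum_{i\le k}t_n^ib_i+o(t_n^k)$ and $t_n\to0^+$, then $p_n\in-\operatorname{int}K$ for large $n$.*

*Proof.* This is clear if $\varphi(a)<0$. If $\varphi(a)=0$, convexity and flatness give

$$\varphi(p_n)\le\frac1k\sum_{i\le k}\varphi(a+kt_n^ib_i)+o(t_n^k)\le t_n^k\varphi'(a;b_k)+o(t_n^k),$$

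which is eventually negative. □

**PROPOSITION 2.3.** *Let $m\ge2$.*

(i) *(V$_m$) is valid for $(C,D)$ if and only if $C$ is flat of order $m-1$ and $D$ is flat of order $m$.*

(ii) *(W$_m$) is valid for $(C,D)$ if and only if both cones are flat of order $m-1$.*

*A condition that is not valid fails for single-valued Lipschitz data on $S=[0,1]$.*

*Proof.* Assume the flatness in (i), and let $p_n=(y_n,z_n)$ witness a violation of (V$_m$). Apply Lemma 2.2 to $(y_n-y_0)/t_n$ with $k=m-1$, and to $z_n$ with $k=m$. For large $n$ we get $y_n-y_0\in-\operatorname{int}C$ and $z_n\in-\operatorname{int}D$, contrary to local weak efficiency. For (ii), apply the lemma with $k=m-1$ to both components of $r_n(p_n-w_0)$.

Conversely, suppose $K$ is not flat of order $k$, so that $k\ge2$. There are $a,b$ with $\varphi(a)=\varphi'(a;b)=0$, a number $c>0$ and $t_n\to0^+$ such that $\varphi(a+t_nb)\ge2ct_n^k$. By convexity $\varphi(a+tb)>0$ for all $t>0$. The Lipschitz curve

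$$\gamma(t)=a+tb-\min\{ct^k,\varphi(a+tb)/2\}\,e,\qquad t\in[0,1],$$

lies outside $-K$ for $t>0$, and $\gamma(t_n)=a+t_nb-ct_n^ke$. Define $(F,G)(t)$ as

- $(-t^me_C,\gamma(t))$ if $K=D$ and $k=m$;
- $(t\gamma(t),-t^me_D)$ if $K=C$ and $k=m-1$;
- $(-t^me_C,t\gamma(t))$ if $K=D$ and $k=m-1$.

In each case $(0,0)$ is weakly efficient. Along $t_n$ the data agree with a polynomial of degree $m$, whose coefficients $w_1,\dots,w_m$ lie in the successive variational sets of both types. For $i<m$, one component of $w_i$ is $0$, which is a boundary point of $C$ or $D$, and the other is $a$, $b$ or $0$. Both components of $w_m$ are negative multiples of $e_C$ and $e_D$. Thus the first problem violates (V$_m$), the second violates both conditions, and the third violates (W$_m$). □

**EXAMPLE 2.1.** *Let $S=\mathbb R$, $C=\mathbb R_+$ and $D=\{z\in\mathbb R^3\mid z_1^2\le z_2z_3,\ z_2,z_3\ge0\}$. Put $F(x)=-x^2$ and $G(x)=-(x,x^2/2,1)$. The only feasible point is $0$, and $\operatorname{cl}D(z_0)=\{z\mid z_2\ge0\}$. The vectors $w_1=(0,(-1,0,0))$ and $w_2=(-1,(0,-1/2,0))$ violate (V$_2$).*

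**EXAMPLE 2.2.** *On $\mathbb R^2$ consider the norm*

$$p(y)=\max\Big\{|y_1|,\ |y_2|+\sup_{n\ge1}2^{-n}\big(|y_1|-|y_2|/n\big)^+\Big\}.$$

*Near a point with $y_1\ne0$ only finitely many $n$ matter. At $(0,y_2)$ with $y_2\ne0$, the remainder is $O(2^{-c/t})$ for some $c>0$, and it is positive in the direction $(1,0)$. The cone $\{(s,y)\mid s\ge p(y)\}$ has $\varphi(s,y)=s+p(y)$. It is therefore flat of every order, but not polyhedral.*

## 3. Main results

Until Theorem 3.7 is proved, $E$ is a separable infinite-dimensional Banach space. The function $f:E\to\mathbb R$ is convex, 1-Lipschitz and flat of order two, and has bounded sublevel sets.

We first construct convex sets, called cells, which can be refined at certain critical points. Flatness prevents the centers of infinitely many successive refinements from converging. We then attach a convex function to each cell in a tree of refinements. Unconditionality will force the supremum of these functions to be attained, and this produces the polyhedral norm.

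Put $\Delta(x,h)=f(x+h)+f(x-h)-2f(x)$. Let $(v_j,\lambda_j,\gamma_j)_{j\ge1}$ list all triples with $v_j$ in a fixed countable dense subset of $E$, $\lambda_j\in\mathbb Q$ and $0<\gamma_j\in\mathbb Q$. Set

$$J_j=\{x\mid f(x+sv_j)\ge f(x)+\lambda_js+\gamma_j|s|\ \ \forall s\in\mathbb R\},$$

$$R_j=\{x\mid\Delta(x,h)\le j\|h\|^2\ \ \forall h\in E\}.$$

Let $\Sigma$ be the closed set of points having no neighborhood on which $f$ is affine. On each component of $E\setminus\Sigma$ the function $f$ equals a single affine minorant. The linear parts of these minorants form a countable set $\Lambda\subseteq E^*$.

**LEMMA 3.1.** *The sets $J_j\cup R_j$ cover $E$, and $\Sigma\cap\operatorname{int}R_j=\emptyset$ for all $j$.*

*Proof.* If $f'(x;v)+f'(x;-v)>0$ for some $v$, the same holds for some $v$ in the dense set, and $x$ belongs to some $J_j$. Otherwise $\Delta(x,tv)=o(t^2)$ for every $v$. The closed convex symmetric sets $\{v\mid\Delta(x,tv)\le nt^2\ \forall t>0\}$ then cover $E$. By Baire's theorem one of them is a neighborhood of $0$, so $x$ belongs to some $R_j$.

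On a ball contained in $R_j$ we have $f'(x;v)+f'(x;-v)=0$, and hence $\Delta(x,tv)=o(t^2)$. By Schwarz's theorem, a continuous function on an interval with zero symmetric second derivative is affine. So $f$ is affine on this ball. □

**DEFINITION 3.2.** *A cell consists of a center $c\in E$, a closed subspace $N$ of finite codimension, and a nonempty finite family of constraints $i=(a,b,j,r)\in E\times\mathbb R\times\mathbb N\times(0,\infty)$ with $f(c+a)<b$. Writing*

$$\Omega=\{y\in c+N\mid f(y+a)\le b\text{ for every constraint}\},$$

*we require of each constraint that*

(a) *the set $O_i=\Omega+a+rB$ miss $J_l\cup R_l$ for all $l<j$;*

(b) *for some $s\ne0$,*

$$\sup_{y\in\Omega}f(y+a+sv_j)<b+\lambda_js+\gamma_j|s|.$$

We call a constraint *tight* at $y\in\Omega$ if (b) holds with $f(y+a)$ in place of $b$. By (b) there is $\kappa>0$ such that $f(y+a)\le b-\kappa$ whenever a constraint is not tight at $y$. A point $y\in\Omega$ is *critical* if some constraint is tight at $y$ and satisfies $y+a\in\Sigma$.

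Cells exist. Take $c=0$, $N=E$ and the two constraints $(\pm v_1,b\pm\lambda_1,1,1)$ with $b$ large. Then (b) holds with $s=\mp2$.

A *refinement* of a cell is a cell in which one constraint is replaced by two successors of index $j+1$, and every other constraint by one successor with the same $a,b,j$. Each successor $i'$ of $i$ must satisfy

$$\operatorname{cl}O_{i'}\subseteq O_i,\qquad\|a'-a\|\le r,\qquad r'\le r/2.\tag{3.1}$$

A refinement remains one when its subspace is replaced by a smaller closed subspace of finite codimension.

**LEMMA 3.3.** (i) *If $y$ is critical and $\eta>0$, there is a refinement with $c'\in\Omega$, $\|c'-y\|\le\eta$ and $\Omega'\subseteq\Omega+\eta B$.*

(ii) *The centers of an infinite sequence of successive refinements do not converge.*

*Proof.* (i) Let $(a,b,j,r)$ be tight at $y$, with $y+a\in\Sigma$, and let $\delta>0$ be small. On the segment $[y,c]$ choose $c'$ within $\delta$ of $y$ and satisfying all constraints strictly. By Lemma 3.1 there are $q,h\in E$ and $\varepsilon\in(0,\delta]$ with

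$$\|q-y-a\|\le\delta,\qquad\Delta(q,h)>j\|h\|^2+6\varepsilon .$$

Choose subgradients of $f$ at $q$, $q+h$ and $q-h$, and let $N'$ be their common kernel in $N$. Put $\bar a=q-c'$, so that $\|\bar a-a\|\le2\delta$. Take $\sigma>0$ with $\sigma(\|v_{j+1}\|+|\lambda_{j+1}|)<\varepsilon/2$. Replace the chosen constraint by

$$\big(\bar a\pm\sigma v_{j+1},\ f(q)+\varepsilon\pm\sigma\lambda_{j+1},\ j+1,\ \varepsilon/2\big),$$

and change all other radii to $\varepsilon/2$. The two new constraints hold strictly at $c'$. Each satisfies (b) with $s=\mp2\sigma$, because the other holds on $\Omega'$.

For $z\in\Omega'$, convexity and the choice of $N'$ give

$$f(q)\le f(z+\bar a)\le f(q)+\varepsilon,\qquad f(z+\bar a\pm h)\ge f(q\pm h).\tag{3.2}$$

In particular $f(z+a)\le b+4\delta$, so $z$ stays in a fixed bounded set. Moving $z$ toward $c$ by the fraction $4\delta/(b-f(c+a))$ gives a point of $\Omega$. Thus $\Omega'\subseteq\Omega+O(\delta)B$. For small $\delta$ this yields the required inclusion and (3.1), and it preserves (b) for the unchanged constraints.

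For (a) it remains to show that each $w\in\Omega'+\bar a+\varepsilon B$ lies outside $R_j\cup J_j$. By (3.2), $\Delta(w,h)\ge\Delta(q,h)-6\varepsilon$, so $w\notin R_j$. If $s$ witnesses tightness at $y$, then

$$f(w+sv_j)\le\sup_\Omega f(\cdot+a+sv_j)+O(\delta),\qquad f(w)\ge f(y+a)-2\delta .$$

For small $\delta$ we obtain $f(w+sv_j)<f(w)+\lambda_js+\gamma_j|s|$, so $w\notin J_j$.

(ii) One constraint splits at every step. By König's lemma there is a chain of successors $i_k=(a_k,b_k,j_k,r_k)$ with $j_k\to\infty$. The points $a_k$ converge by (3.1). If the centers $c_k$ converged, the limit of $c_k+a_k$ would belong to every $O_{i_k}$. By (a) it would avoid all $J_j\cup R_j$, contrary to Lemma 3.1. □

We next need a substitute for the distance function whose near-minimizers are almost multiples of the given vector. Let $\tilde E\supseteq E$ be a Banach space, let $M\subseteq E$ be convex with $0\in M$, and let $0<\rho\le1$. For $u\in\tilde E$ put

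$$d_M(u)=\inf\{s>0\mid\|u-(1+s)m\|<\rho s\text{ for some }m\in M\}.\tag{3.3}$$

The conditions in (3.3) are jointly convex in $(u,s,p)$, where $p=(1+s)m$. Hence $d_M$ is convex. It is also $(1/\rho)$-Lipschitz, with $d_M(0)=0$. A pair $(s,m)$ as in (3.3) satisfies

$$\|m-u/(1+s)\|\le\rho .\tag{3.4}$$

If $M\subseteq RB$, such a pair also satisfies $\|u-m\|\le(R+1)s$, and so

$$d_M(u)\ge\operatorname{dist}(u,M)/(R+1).\tag{3.5}$$

We call $(s,m)$ *$\delta$-optimal for $u$* if it is as in (3.3) and $s<d_M(u)+\delta$.

**LEMMA 3.4.** *Let $M=\Omega-c$ for a cell. Let $u(t)$, $t\ge1$, be a continuous path in $\tilde E$ tending to $u$ as $t\to\infty$. Then at least one of the following holds.*

(i) *For arbitrarily large $t$ there is a $t^{-2}$-optimal pair $(s,m)$ for $u(t)$ such that $c+m$ is critical.*

(ii) *Some subgradient of $d_M$ at $u$ vanishes on $N\cap\bigcap_{\ell\in\Lambda_0}\ker\ell$, for a finite set $\Lambda_0\subseteq\Lambda$.*

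*Proof.* Suppose (i) fails. Let $\mathcal Y(t)$ be the set of $t^{-2}$-optimal pairs for $u(t)$. It is nonempty and convex in the coordinates $(s,p)$. Each of its elements belongs to $\mathcal Y(t')$ for all $t'$ near $t$.

Let $I_1$ be the family of constraints that are tight at $c+m$ for all $(s,m)\in\mathcal Y(t)$ and all large $t$. Let $I_0$ consist of the others. For a constraint in $I_1$ and large $t$, the points $c+m+a$ avoid $\Sigma$. By connectedness they all lie in one component of $E\setminus\Sigma$.

In each constraint of $I_1$ replace $f$ by the affine minorant belonging to that component. This enlarges $M$ to a convex set $M_1$. Deleting the constraints of $I_0$ enlarges it further to $M_2$.

We claim that $d_{M_1}(u(t))=d_M(u(t))$ for large $t$. Otherwise take a pair $(s',m')$ as in (3.3) for $M_1$ and $u(t)$, with $s'<d_M(u(t))$. Join it to a pair in $\mathcal Y(t)$ by a segment in the coordinates $(s,p)$. The part of the segment on which $m\in M$ is nonempty and closed. It is also open: its points lie in $\mathcal Y(t)$, and near them the modified constraints agree with the original ones. Thus $m'\in M$, a contradiction. By continuity, $d_{M_1}(u)=d_M(u)$.

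Suppose now that $d_{M_2}(u)<d_M(u)$. Then $I_0\ne\emptyset$, and there is a pair $(s^*,m^*)$ for $M_2$ and $u$ with $s^*<d_M(u)$. For each $i\in I_0$ choose pairs in $\mathcal Y(t)$, along some sequence $t\to\infty$, at which $i$ is not tight. Combine them in the coordinates $(s,p)$, giving weight $\vartheta\le1/2$ to $(s^*,m^*)$ and weight $(1-\vartheta)/|I_0|$ to each of the others.

The resulting $m$ is a convex combination of the corresponding points. Eventually $m^*$ has weight at most $\vartheta$ in it, and each other point has weight at least $1/(3|I_0|)$. Every $i\in I_0$ has slack at least $\kappa$ at one of those other points and holds at all of them. Hence $m\in M_1$ if $\vartheta$ is small and fixed. In the limit,

$$d_{M_1}(u)\le\vartheta s^*+(1-\vartheta)d_M(u)<d_M(u),$$

which is impossible.

So $d_{M_2}\le d_M$, with equality at $u$. Any subgradient of $d_{M_2}$ at $u$ now gives (ii), because $M_2$ is invariant under translation by a subspace of the stated form. □

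The next lemma is a known renorming criterion (compare [8, 10]). We include the short argument.

**LEMMA 3.5.** *Let $U\subseteq E$ be a bounded closed convex neighborhood of $0$, and let $\Gamma\subseteq E^*$ be a countable union of norm compact sets. If $U$ is supported at each boundary point by a nonzero element of $\Gamma$, then $E$ is isomorphically polyhedral.*

*Proof.* Let $|\cdot|$ be the norm with unit ball $U\cap-U$. There are compact subsets $\Gamma_n$, $n\ge1$, of its dual ball whose union contains a norming functional for every vector. Choose finite $4^{-n}$-nets $\Gamma_n'\subseteq\Gamma_n$ in the dual norm, and put

$$|x|_1=\sup_n(1+2^{-n})\max_{\xi\in\Gamma_n'}|\xi(x)| .$$

Since $(1+2^{-n})(1-4^{-n})>1$, we have $|x|<|x|_1\le2|x|$ for $x\ne0$. Near such an $x$ only finitely many $n$ matter. By compactness, finitely many functionals determine $|\cdot|_1$ on each finite-dimensional subspace. □

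Given a basis $(e_i)$ and $t\in[n,n+1]$, put

$$P_tx=\sum_{i\le n}e_i^*(x)e_i+(t-n)e_{n+1}^*(x)e_{n+1},\qquad T_tx=x-P_tx .$$

The basis is *shrinking* if $\|\xi\circ T_n\|\to0$ for every functional $\xi$.

**LEMMA 3.6.** *Suppose $E$ embeds in a space with an unconditional basis. Then $E$ embeds in a space $\tilde E$ with a normalized, 1-unconditional, shrinking basis such that weak$^*$ and norm convergence of sequences agree on the unit sphere of $\tilde E^*$.*

*Proof.* We first exclude copies of $\ell_1$. Our assumptions pass to subspaces, and to equivalent norms after rescaling $f$, so suppose $E=\ell_1$.

Every cell then has a critical point. Otherwise Lemma 3.4 for constant paths, followed by Lemma 3.5 for $U=\{d_M\le1\}$, would make $\ell_1$ isomorphically polyhedral. This is impossible, since such a space contains $c_0$ [8].

We can thus refine indefinitely, with $\eta=2^{-k}$ at step $k$. Each time shrink $N_k$ so that its elements vanish on a finite set of coordinates outside which $c_k$ has norm less than $2^{-k}$. Since $c_{k+1}-c_k\in N_k$,

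$$\|c_{k+1}\|\ge\|c_k\|+\|c_{k+1}-c_k\|-2^{1-k}.$$

The centers are bounded, so they converge, contrary to Lemma 3.3(ii).

The rest is the interpolation construction of [4]; see also [7]. Let $E\subseteq E_0$, where $E_0$ has a 1-unconditional basis, and discard the coordinates that vanish on $E$. Let $L$ be the convex hull of the vectors whose coordinates are dominated in modulus by those of an element of $B_E$.

For $\xi\in E_0^*$, the operator $x\mapsto(\xi(e_i)e_i^*(x))_i$ from $E$ to $\ell_1$ is compact, by Rosenthal's $\ell_1$ theorem and the Schur property. Therefore $\xi\circ T_n\to0$ uniformly on $L$.

Let $\|\cdot\|_j$ be the gauge of $2^jL+2^{-j}B_{E_0}$. Let $\tilde E$ be the space of all $z\in E_0$ with finite norm $(\sum_{j\ge1}\|z\|_j^2)^{1/2}$. It contains $E$ isomorphically and has $(e_i)$ as a 1-unconditional basis. Since it is the diagonal of an $\ell_2$-sum, the restrictions of $E_0^*$ are dense in its dual. Its unit ball lies in $2(2^jL+2^{-j}B_{E_0})$ for every $j$. Hence the basis is shrinking.

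Finally, pass to the equivalent dual norm $\sum_{n\ge0}2^{-n}\|\xi\circ T_n\|$, as in the classical Kadec–Klee renorming, and normalize the basis. The basis stays 1-unconditional. If $\xi_k\to\xi$ weak$^*$ on the new sphere, lower semicontinuity forces each summand to converge. Thus $\limsup_k\|\xi_k-\xi\|\le2\|\xi\circ T_n\|$ for every $n$, which gives norm convergence. □

**THEOREM 3.7.** *Let $E$ be a Banach space isomorphic to a subspace of a space with an unconditional basis. If $E$ carries a Lipschitz convex function that has bounded sublevel sets and is flat of order two, then $E$ is isomorphically polyhedral.*

*Proof.* We may assume that $E$ is infinite-dimensional, that $E\subseteq\tilde E$ as in Lemma 3.6, and that the function is 1-Lipschitz. Fix a cell with set $\Omega_0$, and put

$$R=\operatorname{diam}\Omega_0+4,\quad R'=3R+3,\quad\mathcal B=R'B_{\tilde E},\quad Q(x)=(R')^{-2}\sum_i2^{-i}e_i^*(x)^2 .$$

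Then $0\le Q\le1$ on $\mathcal B$, and the derivative $x\mapsto Q'(x)$ is a compact linear operator.

*Step 1: a countable tree of convex functions.* A node $\nu$ of depth $k$ carries a cell, numbers $t_\nu\ge0$ and $\theta_\nu,\beta_\nu>0$, and a continuous affine function $A_\nu$ on $\tilde E$. Let $d_\nu$ be the function (3.3) for $M_\nu=\Omega_\nu-c_\nu$ and $\rho=2^{-k}$, and set

$$h_\nu(x)=A_\nu(x)+\theta_\nu d_\nu(T_{t_\nu}x)+\beta_\nu Q(x).$$

The root has depth $0$, the fixed cell, $t_\nu=0$, $A_\nu=0$, $\theta_\nu=1$ and $\beta_\nu=1/2$.

Given $\nu$, choose for each integer $n>t_\nu$ a number $\varepsilon_n\in(0,\beta_\nu/4]$ such that

$$\beta_\nu Q(w)\le4\varepsilon_n\ \Longrightarrow\ \|P_nw\|\le2^{-k}.\tag{3.6}$$

Put $\tau_n=\varepsilon_n/(2^{k+2}R'(R+1))$. Let $l\ge n$ be an integer. A pair $(t,z)\in[l,l+1)\times P_{l+1}\mathcal B$ is *admissible for* $(n,l)$ if

- $\|T_nz\|\le2^{-k}$;
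- some $t^{-2}$-optimal pair $(s,m)$ for $T_{t_\nu}z$ has $c_\nu+m$ critical;
- some $\xi\in\partial h_\nu(z)$ has $\|\xi\circ T_l\|\le\tau_n$.

For each $(n,l)$ choose a finite $l^{-2}$-net in the set of admissible pairs. Each member $(t,z)$ of the net, with a choice of $s,m,\xi$, defines a child $\mu$ as follows.

Its cell is given by Lemma 3.3(i) at $c_\nu+m$, with $\eta=2^{-k}l^{-2}$. We shrink $N_\mu$ so that $\xi$, the linear part of $A_\nu$, and $e_1^*,\dots,e_{l+1}^*$ vanish on it. The remaining data are

$$t_\mu=t,\qquad\theta_\mu=2(R+1)\tau_n,\qquad\beta_\mu=\varepsilon_n/l,\qquad A_\mu(x)=h_\nu(z)+\xi(x-z)+\beta_\mu .$$

The numbers $\eta$ sum to at most $2$ along a branch, so $M_\mu\subseteq RB$ at every node. Each node has only finitely many children with a given $l$.

*Step 2: two estimates.* We have $h_\nu(z)+\xi(x-z)\le h_\nu(x)-\beta_\nu Q(x-z)$ and $d_\mu\le2^{k+1}\|\cdot\|$. Hence, for $x\in\mathcal B$,

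$$h_\mu(x)+\beta_\mu\le h_\nu(x)-\beta_\nu Q(x-z)+\varepsilon_n\Big(\frac3l+\frac{\|T_tx\|}{R'}\Big).\tag{3.7}$$

In particular $h_\mu+\beta_\mu\le h_\nu+\beta_\nu$ on $\mathcal B$. Let $\Phi_\nu$ be the supremum of the functions $h$ over $\nu$ and all its descendants. Then

$$h_\nu\le\Phi_\nu\le h_\nu+\beta_\nu\quad\text{on }\mathcal B.\tag{3.8}$$

Write $\Phi$ for this supremum at the root.

From now on the constants in $O(\cdot)$ depend only on $\nu$. The second estimate is

$$h_\nu(z+m')\le h_\nu(z)+O(l^{-2})\qquad\forall m'\in M_\mu .\tag{3.9}$$

Indeed, $m'/(1+s)\in M_\mu$, so $m+m'/(1+s)$ is within $2\eta$ of a point of $M_\nu$. Consequently,

$$d_\nu(T_{t_\nu}z+m')\le s+2^{k+1}(1+s)\eta\le d_\nu(T_{t_\nu}z)+O(l^{-2}).$$

Moreover $T_{t_\nu}m'=m'$, $A_\nu(z+m')=A_\nu(z)$ and $Q(z+m')\le Q(z)+2^{-l}$. This proves (3.9).

*Step 3: for each $x\in\mathcal B$ some node satisfies $h_\nu(x)=\Phi(x)$.* Suppose not. Let $\nu$ be a node with $\Phi_\nu(x)=\Phi(x)$, for instance the root. Then $\Phi_\nu(x)>h_\nu(x)$. By (3.7) and (3.8), the children satisfy $\Phi_\mu(x)\le h_\nu(x)+o(1)$ as $l\to\infty$. So some child has $\Phi_\mu(x)=\Phi(x)$.

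For this child, (3.7) gives $\beta_\nu Q(x-z)\le4\varepsilon_n$. By (3.6) and admissibility, $\|z-P_nx\|\le2^{1-k}$. Together with (3.4) and the choice of $\eta$, this yields

$$\Big\|c_\mu-c_\nu-\frac{T_{t_\nu}P_nx}{1+s}\Big\|\le2^{2-k}.\tag{3.10}$$

Repeating the choice produces an infinite branch. The vectors $T_{t_\nu}P_nx/(1+s)$ along it have disjoint supports, since $t_\nu<n\le t_\mu$. Their coordinates are dominated in modulus by those of $x$. By unconditionality their series converges. By (3.10) the centers converge as well, contrary to Lemma 3.3(ii).

*Step 4: if $x\in\mathcal B$ and $h_\nu(x)=\Phi(x)$, then Lemma 3.4(ii) holds for $d_\nu$ at $u=T_{t_\nu}x$.* Suppose it does not. Then $d_\nu(u)>0$, since otherwise $0$ is a subgradient. Lemma 3.4(i) holds for the path $u(t)=T_{t_\nu}P_tx$ along some sequence $t\to\infty$.

Along this sequence we can choose subgradients of $d_\nu$ in a norm compact set. To see this, let $\sigma\ge0$ be the support function of $M_\nu$ and let $s_t=d_\nu(u(t))$, which is positive for large $t$. Then

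$$\rho s_t=\operatorname{dist}(u(t),(1+s_t)M_\nu)=\max_{\|\zeta\|\le1}\big[\zeta(u(t))-(1+s_t)\sigma(\zeta)\big].$$

Every maximizer $\zeta_t$ has norm one. Also $\zeta_t(u')-(1+s')\sigma(\zeta_t)\le\rho s'$ whenever $s'>d_\nu(u')$. Subtracting the equality at $u(t)$ shows that

$$\zeta_t/(\sigma(\zeta_t)+\rho)\in\partial d_\nu(u(t)).$$

Since $\sigma$ is weak$^*$ lower semicontinuous, every weak$^*$ limit of a subsequence of $(\zeta_t)$ is a maximizer for $u$. It therefore has norm one, and the convergence is in norm by Lemma 3.6. This proves the compactness.

We obtain a relatively compact sequence $\xi_t\in\partial h_\nu(P_tx)$. Fix $n>t_\nu$ with $\|T_nx\|\le2^{-k}$, and fix $\bar\xi\in\partial h_\nu(x)$. Take a large $t$ from our sequence and put $l=\lfloor t\rfloor$. Since the basis is shrinking, $(t,P_tx)$ is admissible for $(n,l)$, and $\|\bar\xi\circ T_l\|\le\tau_n$.

Let $\mu$, with data $t_\mu,z,\xi$, be a child from the net within $l^{-2}$ of this pair. Put $w=T_{t_\mu}x$, so that $x-z=w+O(l^{-2})$. For $m'\in M_\mu$ the vector $w-m'$ lies in the range of $T_l$. Using (3.9) and $\xi(m')=0$, we get

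$$h_\nu(x)\le h_\nu(z+m')+\bar\xi(x-z-m')\le h_\nu(z)+\tau_n\|w-m'\|+O(l^{-2}),$$

$$\xi(x-z)\ge-\tau_n\|w-m'\|-O(l^{-2}).$$

On the other hand, (3.5) gives

$$h_\mu(x)\ge h_\nu(z)+\xi(x-z)+\varepsilon_n/l+2\tau_n\operatorname{dist}(w,M_\mu).$$

Combining these inequalities and optimizing over $m'$, we find

$$h_\mu(x)-h_\nu(x)\ge\varepsilon_n/l-O(l^{-2}).$$

As $n$ is fixed, this is positive for large $l$. That contradicts $h_\nu(x)=\Phi(x)$.

*Step 5: the renorming.* At the root, (3.8) gives $d_\nu\le\Phi\le d_\nu+1$ on $\mathcal B$. By (3.5), the closed convex set $U=\{x\in E\cap\mathcal B\mid\Phi(x)\le2\}$ lies between $B_E$ and $(3R+2)B_E$. The function $\Phi$ is continuous inside $\mathcal B$, so it equals $2$ on the boundary of $U$ in $E$.

Let $x$ be such a boundary point, and take $\nu$ from Step 3 and $\zeta\in\partial d_\nu(T_{t_\nu}x)$ from Step 4. The restriction to $E$ of

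$$A_\nu'+\theta_\nu\zeta-\theta_\nu\,\zeta\circ P_{t_\nu}+\beta_\nu Q'(x)\ \in\ \partial h_\nu(x)$$

supports $U$ at $x$. It is nonzero because $h_\nu(0)\le1<h_\nu(x)$.

For fixed $\nu$ and $\Lambda_0$, the restrictions of the first three terms lie in a fixed finite-dimensional subspace of $E^*$. The last term lies in a fixed compact set. There are only countably many pairs $(\nu,\Lambda_0)$, so Lemma 3.5 applies. □

**THEOREM 3.8.** *Let $Z\ne\{0\}$ be a Banach space isomorphic to a subspace of a space with an unconditional basis. The following are equivalent.*

(i) *(V$_2$) is valid for $(C,D)$, for some cone $C$ and some normal cone $D\subseteq Z$.*

(ii) *There is a normal cone $D\subseteq Z$ such that all conditions (V$_m$) and (W$_m$) are valid for $(\mathbb R_+,D)$ and for $(D,D)$.*

(iii) *$Z$ is isomorphically polyhedral.*

*Proof.* Assume (i). By Proposition 2.3 the function $\varphi$ of $D$ is flat of order two. So is $p(z)=\max\{\varphi(z),\varphi(-z)\}$, because for small $t$ its remainder is at most the sum of the two remainders. The unit ball of $p$ is $(D-e)\cap(e-D)$, so $p$ is an equivalent norm by normality. Theorem 3.7 gives (iii).

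Assume (iii). Write $Z=\mathbb R\times Z_1$, with an equivalent polyhedral norm $|\cdot|$ on $Z_1$. The cone $D=\{(s,z)\mid s\ge|z|\}$ is normal. Its function $\varphi(s,z)=s+|z|$ is piecewise affine on every line, and hence flat of every order. Proposition 2.3 gives (ii). Finally, (ii) contains (i). □

## 4. Corollaries

Flatness passes to restrictions, so Theorem 3.7 also gives an obstruction in spaces that have no unconditional structure themselves.

**COROLLARY 4.1.** *Let $E$ be a Banach space that embeds in a space with an unconditional basis and is not isomorphically polyhedral.*

(i) *If $Z$ contains a copy of $E$ and $D$ is normal, then for every $C$ none of the conditions (V$_m$), $m\ge2$, and (W$_m$), $m\ge3$, is valid.*

(ii) *If $Y$ contains a copy of $E$ and $C$ is normal, then for every $D$ none of the conditions (V$_m$) and (W$_m$), $m\ge3$, is valid.*

*Each failure occurs for single-valued Lipschitz data of one real variable.*

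*Proof.* If the normal cone were flat of order two, the norm $p$ from the preceding proof, restricted to the copy of $E$, would contradict Theorem 3.7. So the cone is not flat of any order $k\ge2$, and Proposition 2.3 applies. □

One may take $E=\ell_p$ with $1\le p<\infty$. This covers all infinite-dimensional Hilbert spaces, $L^p[0,1]$ for $1\le p\le\infty$, and $C[0,1]$.

Theorem 3.8 also separates spaces that are much closer to $c_0$. Leung [14] proved that the Orlicz sequence space $h_M$ is isomorphically polyhedral if $M(Kt)/M(t)\to\infty$ as $t\to0^+$, for some $K<\infty$. He also constructed a $c_0$-saturated space $h_M$ with separable dual that is not isomorphically polyhedral. Since these spaces have symmetric bases, we obtain the following.

**COROLLARY 4.2.** *If $M(Kt)/M(t)\to\infty$ as $t\to0^+$ for some $K$, then $h_M$ has a normal cone as in Theorem 3.8(ii). On the other hand, there is a $c_0$-saturated space with a symmetric basis and separable dual in which (V$_2$) is not valid for any normal constraint cone.*

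The main theorem can also be read as a lower bound on curvature.

**COROLLARY 4.3.** *Let $E$ be as in Corollary 4.1. Every bounded closed convex set $U\subseteq E$ with nonempty interior has a boundary point $a$ and a tangent direction $v$ at $a$ such that*

$$\limsup_{t\to0^+}t^{-2}\operatorname{dist}(a+tv,U)>0 .$$

*Proof.* Suppose not. Assume $0\in\operatorname{int}U$ and let $p$ be the gauge of $U$. Let $p(a)=1$, $v\in E$ and $\alpha=p'(a;v)$. Then $v'=v-\alpha a$ satisfies $p'(a;v')=0$ and is tangent to $U$ at $a$. Hence

$$p(a+tv)=(1+t\alpha)\,p\Big(a+\frac{t\,v'}{1+t\alpha}\Big)=1+t\alpha+o(t^2).$$

By homogeneity $p$ is flat of order two, contrary to Theorem 3.7. □

Normality cannot be weakened to pointedness, as the next example shows.

**EXAMPLE 4.1.** *In $\mathbb R\times\ell_2$ let $D=\{(s,z)\mid s\ge\sup_n|z_n|\}$. This cone is pointed and has nonempty interior. Near any $z\ne0$ the supremum involves only finitely many coordinates. So $D$ is flat of every order, although the space is not isomorphically polyhedral.*

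*Remark 4.1.* The implication (iii)$\Rightarrow$(ii) of Theorem 3.8 holds in every nonzero Banach space. We do not know whether (i)$\Rightarrow$(iii) holds in every separable one, because Step 3 uses unconditionality to sum blocks of $x$ that are separated by gaps. Also, Corollary 4.3 concerns an upper limit. Accordingly, our counterexamples for general cones have Lipschitz data, and we do not claim that they can always be taken twice differentiable.
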